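\documentclass[11pt]{amsart}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\eps}{\epsilon}
\newcommand{\PP}{\mathsf P}
\newcommand{\Pp}{\mathsf P^{\perp}}
\newcommand{\II}{\mathcal I}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Jp}{J_{\mathrm p}}

\begin{document}

\title[A phase transition in latent-state inference]{A phase transition in latent-state inference of large linearised communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study maximum likelihood for $S$ species whose log-abundances follow a stable linear Gaussian autoregression and are measured with noise at $N$ equally spaced times, with no sparsity imposed on the interactions. In Lotka--Volterra simulations, Capit\'an, Meg\'ias and Sard\'on saw the estimated environmental noise collapse as the community grew. We prove that the exact likelihood of the linear model has such a collapse, and we locate it. For $\sqrt{N\log N}\ll S\ll N$ and a transition matrix of small norm, we compute the likelihood of the measurement noise after global maximisation over the interactions, and find an explicit term that rewards measurement noise. For identical non-interacting species with lag-one autocorrelation $\rho$, fitted with a common measurement variance, the outcome depends on $x=\lim N\rho^2/S$. Let $\chi=3/2$ if the fitted environmental noises are independent, and $\chi=1$ if their covariance is free. When $x^2<\chi$, the estimator attributes all variability to measurement error, even if there is none. When $x^2>\chi$, the ratio of measurement to environmental variance, estimated over a sufficiently wide bounded range, converges to its true value times $(1-\chi/x^2)^{-1}$. With no bound on the ratio, a positive measurement variance is estimated consistently if and only if $N\rho^2/S\to\infty$. On bounded ranges, an explicit penalty restores consistency for every $0<x<\infty$.
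\end{abstract}

\maketitle

\section{Introduction}

A time series of a microbial community typically follows some tens of taxa over a few hundred days, and every entry carries a sizeable measurement error. Two things are wanted from such a record: the matrix of interactions, and the division of the observed variability between the environment and the measuring process. Regressing each sample on the previous one \cite{Ives} confounds the two sources of noise. The accepted remedy is to treat the true abundances as latent and to maximise a likelihood computed by a filter \cite{ShumwayStoffer,Dennis,MARSS}.

Capit\'an, Meg\'ias and Sard\'on \cite{CMS} recently carried out this programme for stochastic Lotka--Volterra (LV) communities, and their simulations contain a puzzle. With ten species the environmental noise came out $15$--$20\%$ too small, which they attributed to the Gaussian closure of their filter and to a ridge penalty. With twenty species it collapsed towards zero. This happened with more than ten measurements per parameter, and it did not happen when the interactions were held at their true values. They diagnosed overfitting and called for prior information on the interactions. The present paper asks how large a community can be before the latent likelihood fails, what causes the failure, and whether the noise levels can be recovered without such a prior. We treat the linearised dynamics, where the filter is exact.

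Earlier theory covers other regimes. For fixed $S$, maximum likelihood is consistent under the usual identifiability conditions \cite{HannanDeistler}. Zero variance estimates are a known finite-sample problem in small models \cite{ShephardHarvey,Dennis,AugerMethe,Practical}. In high dimension, autoregressions with measurement error have been analysed with sparse transition matrices and estimators that exploit sparsity \cite{Lyu,Dalle}. That many nuisance parameters can spoil a likelihood has been known since Neyman and Scott \cite{NeymanScott}. The closest results in spirit are those of Cand\`es and Sur for logistic regression, where the estimator is inflated by a computable factor and ceases to exist beyond a sharp threshold \cite{CandesSur,SurCandes}. We know of no earlier result of this kind for a state-space model with an unstructured transition matrix. The transition found here occurs while $S/N\to0$, when the parameters are a vanishing fraction of the measurements.

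\subsection*{Main results}
All results concern the linear Gaussian model, with likelihoods maximised over the uniformly stable parameters of Definition~\ref{def:est}. Limits are taken with $\sqrt{N\log N}\ll S\ll N$.

\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item \emph{The profile likelihood} (Theorem~\ref{thm:profile}). When the true transition matrix has small norm, we give a non-asymptotic expansion of the likelihood maximised over interactions and environmental noise. It is uniform over measurement noises that stay a fixed fraction below the total variance. Besides the classical quadratic, it contains a concave term of relative size $(S/N)^2$, with a coefficient that does not depend on the true interactions.

\item \emph{A sharp threshold} (Theorem~\ref{thm:phase}). For common noise levels and any transition matrix of norm $O(\sqrt{S/N})$, one explicit number $\iota$ decides the outcome. If $\iota<1$, the estimated environmental noise tends to zero, and the likelihood-ratio test detects measurement noise that is not there. If $\iota>1$, the noise ratio estimated over a sufficiently wide bounded range is inflated by the factor $\iota/(\iota-1)$. For independent species with their own noise levels, the transition takes place species by species (Corollary~\ref{cor:species}).

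\item \emph{When maximum likelihood is consistent} (Theorem~\ref{thm:iff}). For identical independent species with lag-one autocorrelation $\rho$, not necessarily small, a positive common measurement variance is estimated consistently if and only if $N\rho^2/S\to\infty$.

\item \emph{A correction} (Corollary~\ref{cor:fix}). In the setting of (ii), adding one explicit scalar term to the cost gives consistent estimation over a bounded range for every $\iota>0$. No prior on the interactions is needed.
\end{enumerate}

Several ingredients are classical: the spectral approximation of the likelihood \cite{Whittle}, the moment calculus of Wishart matrices \cite{NicaSpeicher,Redelmeier}, and the idea of adjusting a profile likelihood \cite{McCullaghTibshirani}. The concave term is a curvature effect, of the kind that enters Bartlett corrections in fixed dimension \cite{McCullaghCox}. Our contribution is to evaluate it when there are $S^2$ nuisance parameters and it competes with the information in the data, and to control the global maximum of the resulting non-convex problem.

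Section~\ref{sec:model} defines the model. Section~\ref{sec:white} expands the likelihood near white noise, and Section~\ref{sec:profile} maximises it over the interactions. Section~\ref{sec:phase} derives the phase transition. Sections~\ref{sec:disc} and~\ref{sec:concl} discuss its meaning and its limits. Two probabilistic lemmas are proved in the appendix.

\section{The model}\label{sec:model}

The log-abundances $\zeta_t\in\mathbb R^S$ are stationary and satisfy
\begin{equation}\label{eq:model}
 \zeta_t-\mu=\Phi(\zeta_{t-1}-\mu)+\xi_t,\qquad Y_t=\zeta_t+e_t,\qquad t=1,\dots,N,
\end{equation}
with independent noises $\xi_t\sim\mathcal N(0,Q)$ and $e_t\sim\mathcal N(0,R)$. An LV diffusion linearised at its equilibrium, with Jacobian $\mathsf J$, and sampled at interval $h$ has this form with $\Phi=e^{h\mathsf J}$. A single Euler step per interval gives $\Phi=I+h\mathsf J$, and a diagonal $Q$ if the environmental noises are independent.

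Write $u=(\Phi,Q,R)$, and let $V=\sum_{j\ge0}\Phi^jQ(\Phi^j)^\top$ be the covariance of $\zeta_t$. The autocovariances $f_k=\operatorname{Cov}(Y_t,Y_{t-k})$ satisfy $f_{-k}=f_k^\top$ and
\begin{equation}\label{eq:rel}
 f_0=V+R,\qquad f_1=\Phi V,\qquad f_{k+1}=\Phi f_k\ \ (k\ge1),\qquad Q=V-\Phi f_1^\top .
\end{equation}
The spectral density is $f_u(z)=\sum_kf_kz^k$, for $|z|=1$.

We fit $Q$ in a linear space $\mathcal V$, which consists of the scalar, the diagonal, or all symmetric matrices. We call the first two cases \emph{restricted} and the third \emph{free}, and we put
\[
 \chi=\tfrac32\ \text{ in the restricted cases},\qquad \chi=1\ \text{ in the free case}.
\]
We fit $R$ in a linear subspace $\mathcal R\subset\mathcal V$ of dimension at most $S$, for example the scalar or the diagonal matrices.

\begin{definition}[Latent likelihood and estimators]\label{def:est}
Fix $K\ge4$. The set $\Theta_K$ consists of all $u$ with $Q\in\mathcal V$, $R\in\mathcal R$, $0\preceq Q,R\preceq KI$,
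\[
 \|\Phi^k\|\le K(1-1/K)^k\quad(k\ge0),\qquad f_u(z)\succeq K^{-1}I\quad(|z|=1).
\]
The cost $J(u)$ is the exact negative log-likelihood of $Y_1,\dots,Y_N$, without the constant $\frac{NS}2\log2\pi$, minimised over $\mu\in\mathbb R^S$. The \emph{maximum-likelihood estimator} (MLE) is any minimiser of $J$ on $\Theta_K$. The \emph{profile cost} $\Jp(R)$ is the minimum of $J$ on $\Theta_K$ at given $R$.
\end{definition}

The constant $K$ may be as large as we please. Both $Q=0$ and $R=0$ are allowed, though not together.

The true parameters are $(\Phi_0,Q_0,R_0)$, with $Q_0\in\mathcal V$ and $R_0\in\mathcal R$. We normalise them by $Q_0+R_0=I$. This is a choice of units in the restricted cases and of linear coordinates in the free case. For $R\prec I$ define
\[
 \Lambda=R(I-R)^{-1},\qquad T=(I-R)^{-1}=I+\Lambda ,
\]
with $\Lambda_0$ and $T_0$ the values at $R_0$. Thus $\Lambda$ is the ratio of measurement to environmental variance. Finally, put
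\[
 B=\Phi_0Q_0,\qquad \gamma=S/N,\qquad \nu=\sqrt{(\log N)/N}.
\]
When $\Phi_0$ is small, $B$ is the lag-one autocovariance of the measurements to leading order.

\subsection*{Notation}
We use the normalised trace $\tau=S^{-1}\operatorname{tr}$, the pairing $\ip{X}{X'}=\tau(X^\top X')$ with its norm $\|X\|_2$, the trace norm $\|X\|_1=\tau|X|$, and the operator norm $\|X\|$. Matrix remainders $O(\cdot)$ are in operator norm, and $O_1(\cdot)$ in trace norm. The orthogonal projection of symmetric matrices onto $\mathcal V$ is $\PP$, and $\Pp=1-\PP$. The map $\PP$ is a contraction in all three norms. In the restricted cases we extend it to all matrices, as $\tau(X)I$ or the diagonal part of $X$.

For series $a=\sum_ka_kz^k$ with real matrix coefficients, put $\ip a{a'}=\sum_k\ip{a_k}{a'_k}$, $\|a\|_2^2=\ip aa$, $|a|_1=\sum_k\|a_k\|$ and $|a|_\infty=\sup_k\|a_k\|$. Then $|aa'|_\infty\le|a|_1|a'|_\infty$. The adjoint is $a^*=\sum_ka_k^\top z^{-k}$, and $\int$ is the average over the unit circle.

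On $\Theta_K$, the function $f_u$ is analytic and bounded on a fixed annulus, and it has a bounded inverse on the circle. Its inverse is therefore bounded on a thinner fixed annulus. Hence the coefficients of both $f_u$ and $f_u^{-1}$ decay exponentially, at a rate and with a constant depending only on $K$.

\section{The likelihood near white noise}\label{sec:white}

We first express the cost through the sample autocovariances of a white noise. Represent the data, in law, as $Y_t=\mu_0+\sum_{j\in\mathbb Z}\Psi_jv_{t-j}$, where the $v_t$ are independent $\mathcal N(0,I)$ vectors and $\Gamma=\Psi\Psi^*$ is the true spectral density. With indices taken modulo $N$ in $\{1,\dots,N\}$, put
\[
 G_k=\frac1N\sum_{t=1}^Nv_tv_{t-k}^\top-\delta_{k0}I\quad(|k|<N),\qquad G=\sum_{|k|<N}G_kz^k .
\]
Note that $G_{-k}=G_k^\top$. Define
\[
 \widehat\Gamma=\Psi(I+G)\Psi^*,\qquad F(f)=\int\tau(\log f)+\ip{f^{-1}}{\widehat\Gamma}.
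\]

\begin{lemma}[Spectral form of the cost]\label{lem:whittle}
Suppose that $\|\Psi_j\|\le C_0e^{-|j|/C_0}$ and $\nu\le\gamma\le1$. There is $C=C(K,C_0)$ such that, with probability at least $1-C/N$,
\[
 |G|_\infty\le C\sqrt\gamma,\qquad \max_i|(G_0)_{ii}|\le C\nu,\qquad
 \sup_{u\in\Theta_K}\Bigl|\frac{2J(u)}{NS}-F(f_u)\Bigr|\le\frac CN .
\]
\end{lemma}

In the rest of this section and in the next, we fix $\delta\in(0,1)$ and assume
\begin{equation}\label{eq:H}
 R_0\preceq(1-\delta)I,\qquad \|\Phi_0\|\le\eps\le\eps_0,\qquad \nu\le\gamma\le\eps^2 .
\end{equation}
The positive constants $c,C,\eps_0$ depend only on $K$ and $\delta$, and $\eps_0$ is small. We write
\[
 \mathfrak e=\eps^5+\eps^2\nu,\qquad \mathcal R_\delta=\{R\in\mathcal R:0\preceq R\preceq(1-\delta)I\},
\]
and use $\simeq$ for equality up to $O(\mathfrak e)$. Observe that $1/N\le C\mathfrak e$ and $\mathfrak e\le2\eps^4$.

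Consider words in the letters $B,B^\top,G_{-3},\dots,G_3$, which have degree one, and $T,T_0,D$, which have degree zero. Here $T$ comes from any $R\in\mathcal R_\delta$, and $D$ is any diagonal matrix with $\|D\|\le1$. Below, $X_1,\dots,X_4$ are words containing no $G$, and $[\,\cdot\,]$ is an indicator.

\begin{lemma}[Traces]\label{lem:traces}
With probability at least $1-C/N$, the following formulas hold simultaneously for all $R$, all $D$, and all words of length at most $12$ and degree $m\in\{2,3,4\}$. The error is $O(\eps^3)$ if $m=2$, and $O(\mathfrak e)$ if $m\ge3$.
\begin{align*}
 \tau(X_1G_i)&\approx0,\\
 \tau(X_1G_iX_2G_j)&\approx\gamma\,[i+j=0]\,\tau(X_1)\tau(X_2),\\
 \tau(X_1G_iX_2G_jX_3G_k)&\approx\gamma^2\,[i+j+k=0]\,\tau(X_1)\tau(X_2)\tau(X_3),\\
 \tau(X_1G_iX_2G_jX_3G_kX_4G_l)&\approx\gamma^2\,[i+j=k+l=0]\,\tau(X_2)\tau(X_4)\tau(X_1X_3)\\
 &\qquad+\gamma^2\,[j+k=l+i=0]\,\tau(X_1)\tau(X_3)\tau(X_2X_4).
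\end{align*}
\end{lemma}

In a word of degree four, then, each $G_k$ has to be paired with a $G_{-k}$, without crossings. Any other such word has trace $\simeq0$. Both lemmas are proved in Appendix~\ref{app}. From now on we work on the event where their conclusions hold, and the arguments are deterministic.

We now choose $\Psi$. By \eqref{eq:rel}, in the algebra norm $\sum_k2^{|k|}\|a_k\|$,
\[
 \Gamma=I+zB+\bar zB^\top+BT_0B^\top+z^2BT_0B+\bar z^2(BT_0B)^\top+O(\eps^3).
\]
So $\Gamma'=(I+zB)^{-1}\Gamma\,((I+zB)^{-1})^*$ equals $I+O(\eps^2)$ and has a self-adjoint square root, given by the binomial series. We take $\Psi=(I+zB)\Gamma'^{1/2}=I+zB+O(\eps^2)$. Then, in the norm $|\cdot|_\infty$,
\begin{equation}\label{eq:Ghat}
 \widehat\Gamma=\Gamma+G+zBG+\bar zGB^\top+O(\eps^3).
\end{equation}

We expand $F$ around a reference spectrum that absorbs the sampling noise which the model can fit at first order. Let $H=G_0$ in the free case and $H=0$ in the restricted cases, and put
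\[
 b=B+G_1,\qquad a=H+zb+\bar zb^\top,\qquad f_*=I+a,\qquad U=G-H-zG_1-\bar zG_{-1}.
\]
Thus $U_{\pm1}=0$, $U_k=G_k$ for $|k|\ge2$, and one of $H$ and $U_0=G_0-H$ vanishes. The residual is
\[
 E=f_*^{-1}(\widehat\Gamma-f_*)f_*^{-1}.
\]
Neither $f_*$ nor $E$ depends on $u$. By \eqref{eq:Ghat}, $\widehat\Gamma-f_*=U+O(\eps^2)$. Hence $E=\widehat\Gamma-f_*-aU-Ua+O(\eps^3)$ in $|\cdot|_\infty$. In particular $|E-U|_\infty\le C\eps^2$ and, up to $O(\eps^3)$,
\begin{equation}\label{eq:E}
\begin{aligned}
 E_0&=U_0+BT_0B^\top+BG_{-1}+G_1B^\top,\\
 E_1&=BG_0-bU_0-U_0b-G_2G_{-1}-b^\top G_2,\\
 E_2&=G_2+BT_0B+BG_1-HG_2-G_2H-G_3G_{-1}-b^\top G_3 .
\end{aligned}
\end{equation}

For $u\in\Theta_K$ write $\Delta=f_u-f_*$ and $d=\|\Delta\|_2$. Since $\Delta_k=\Phi^{k-2}\Delta_2$ for $k\ge2$,
\begin{equation}\label{eq:l1}
 \sum_k\|\Delta_k\|_2\le Cd .
\end{equation}
A Taylor expansion alone cannot locate the global minimum, because $\Delta$ may be large in a few directions while $d$ is small. The two lower bounds of the next lemma hold on all of $\Theta_K$.

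\begin{lemma}[Global lower bounds]\label{lem:expand}
Let $u\in\Theta_K$ and $L\ge1$. In (ii) and (iii), $\eps_0$ and $C_L$ may also depend on $L$.
\begin{enumerate}[label=(\roman*)]
\item $F(f_u)-F(f_*)\ge cd^2-\ip\Delta E$.
\item If $Z=Z^*$ and $|Z|_1\le L\eps^2$, then
\[
 F(f_u)-F(f_*)\ge\ip\Delta{Z-E}-\tfrac12\|Z\|_2^2+L\eps d^2-C_L\eps^5 .
\]
\item If $|\Delta|_1\le L\eps^2$, then $|F(f_u)-F(f_*)-\frac12d^2+\ip\Delta E|\le C_L\eps^5$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\widetilde\Delta=f_*^{-1/2}\Delta f_*^{-1/2}$ and $\psi(y)=\log(1+y)+(1+y)^{-1}-1$. The definition of $F$ gives
\[
 F(f_u)-F(f_*)=\int\tau\,\psi(\widetilde\Delta)+\ip{f_u^{-1}-f_*^{-1}}{\widehat\Gamma-f_*}.
\]
Substitute $f_u^{-1}-f_*^{-1}=-f_*^{-1}\Delta f_*^{-1}+f_*^{-1}\Delta f_u^{-1}\Delta f_*^{-1}$. The inverses are bounded in $|\cdot|_1$, and $|\widehat\Gamma-f_*|_\infty\le C\eps$. H\"older's inequality and \eqref{eq:l1} therefore give
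\[
 F(f_u)-F(f_*)=\int\tau\,\psi(\widetilde\Delta)-\ip\Delta E+O(\eps d^2).
\]
Moreover $\|\widetilde\Delta-\Delta\|_2\le C\eps d$, and the eigenvalues of $\widetilde\Delta$ lie in a fixed compact subinterval of $(-1,\infty)$. On that interval, $\psi(y)\ge cy^2$ and $\psi(y)=y^2/2+O(|y|^3)$. This proves (i) and (iii).

For (ii), fix $L'$. For $y$ in the same interval, $|s|\le L\eps^2$ and $\eps$ small,
\[
 \psi(y)\ge ys-\tfrac12s^2+L'\eps y^2-C_{L,L'}\eps^5 .
\]
Indeed, if $|y|\le2L\eps^2/c$ this follows from $\psi(y)=y^2/2+O(\eps^6)$. Otherwise it follows from $cy^2\ge|ys|+L'\eps y^2$. Apply the inequality to each eigenvalue $y$ of $\widetilde\Delta(z)$ and each eigenvalue $s$ of $Z(z)$. Average with the squared overlaps of the eigenvectors, which form a doubly stochastic matrix, and integrate over $z$. We obtain
\[
 \int\tau\,\psi(\widetilde\Delta)\ge\ip{\widetilde\Delta}Z-\tfrac12\|Z\|_2^2+L'\eps\|\widetilde\Delta\|_2^2-C_{L,L'}\eps^5 .
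\]
Replacing $\widetilde\Delta$ by $\Delta$ in the first term costs at most $CL\eps^3d\le\eps d^2+C^2L^2\eps^5$. Taking $L'$ large finishes the proof.
\end{proof}

\section{The profile likelihood}\label{sec:profile}

The information about the noise ratio is measured by the following quadratic form on symmetric matrices:
\[
 \II(X)=\|BXB\|_2^2+\tfrac12\|\Pp(BXB^\top)\|_2^2 .
\]
Its first term comes from the autocovariance at lag two. Its second term, absent in the free case, comes from the restriction on $Q$.

\begin{theorem}[Profile likelihood of the measurement noise]\label{thm:profile}
Assume \eqref{eq:H}. With probability at least $1-C/N$, simultaneously for all $R\in\mathcal R_\delta$,
\begin{equation}\label{eq:main}
 \frac2{NS}\bigl(\Jp(R)-\Jp(0)\bigr)=\II(\Lambda-\Lambda_0)-\II(\Lambda_0)-\chi\,\frac{S^2}{N^2}\,\|\Lambda\|_2^2+O(\eps^5+\eps^2\nu).
\end{equation}
Moreover, every minimiser $(\Phi,Q)$ of $J$ at such an $R$ satisfies
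\begin{equation}\label{eq:nuis}
 \|Q+R-I\|_2\le C\eps,\qquad \ip\Phi{\Phi_0}=\ip{B(I+\Lambda)}{\Phi_0}+O(\eps^3).
\end{equation}
\end{theorem}

The first two terms of \eqref{eq:main} are smallest at the truth. The third lowers the cost whenever the measurement noise is raised. Its origin can be seen when $B=0$. The model ties lag two to lag one through $f_2\approx f_1Tf_1$. Fitting the sampling noise $G_1$ at lag one thus forces a spurious $f_2$, at a cost proportional to $\gamma^2T^2$. But a small adjustment of $f_1$ can turn this spurious term towards the sampling noise $G_2$ at lag two. Each of the two factors $f_1$ offers such an adjustment, and the gain is twice the cost.

\begin{proof}
The plan is to describe which $\Delta$ the model allows, to minimise over them, and to evaluate the result with Lemma~\ref{lem:traces}. Fix $R\in\mathcal R_\delta$, and put $X=bTb^\top$.

\emph{Step 1: the constraints on $\Delta$.} Let $u\in\Theta_K$ have this $R$. Put $V_*=T^{-1}+H$ and $\Phi_*=bV_*^{-1}$. Then $\|\Phi_*\|\le C\eps$ and $V_*^{-1}=T-THT+O(\eps^2)$. By \eqref{eq:rel}, $V=V_*+\Delta_0$ and $\Phi V=b+\Delta_1$, so
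\[
 \Xi:=\Phi-\Phi_*=(\Delta_1-\Phi\Delta_0)V_*^{-1}.
\]
It follows that $\|\Xi\|_2\le Cd$. Writing $\Phi\Delta_0=\Phi_*\Delta_0+\Xi\Delta_0$ then gives $\Xi=\Delta_1T+O_1(\eps d+d^2)$.

Let $\varrho=\eps^4+d^2$, so that $\eps^2d\le\varrho$. We have $\Delta_2=(\Phi_*+\Xi)(b+\Delta_1)$. For $k\ge2$ we have $\Delta_{k+1}=\Phi_*\Delta_k+\Xi\Delta_k$, with $\|\Xi\Delta_k\|_1\le Cd^2$. Together with $\Delta_k=\Phi^{k-4}\Delta_4$, these yield
\begin{equation}\label{eq:shape}
\begin{gathered}
 \Delta_2=bTb-bTHTb+\Delta_1Tb+bT\Delta_1+O_1(\varrho),\\
 \Delta_3=bTbTb+O_1(\varrho),\qquad \sum_{k\ge4}\|\Delta_k\|_1\le C\varrho .
\end{gathered}
\end{equation}
In the restricted cases $H=0$, and $I$, $R$ and $Q$ belong to $\mathcal V$. The last identity of \eqref{eq:rel} then gives
\begin{equation}\label{eq:shape0}
 \Pp\Delta_0=\Pp\bigl(\Phi(b+\Delta_1)^\top\bigr)=\Pp\bigl(X+\Delta_1Tb^\top+bT\Delta_1^\top\bigr)+O_1(\varrho).
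\end{equation}

\emph{Step 2: the minimum.} Define $W=W'+W''$, where
\[
 W'=G_2b^\top T+Tb^\top G_2,\qquad W''=U_0bT .
\]
Let $Z$ be the self-adjoint series with
\[
 Z_0=\PP E_0+\Pp X,\qquad Z_1=E_1+W,\qquad Z_2=bTb,\qquad Z_k=0\quad(k\ge3).
\]
Since $\|\PP U_0\|\le C\nu\le C\eps^2$, we have $|Z|_1\le C\eps^2$ and $|Z-E|_\infty\le C\eps$. We compute $\ip\Delta{Z-E}$ lag by lag from \eqref{eq:shape} and \eqref{eq:shape0}. We use $Z_0-E_0=\Pp(X-E_0)=-U_0+O(\eps^2)$ and $Z_k-E_k=-G_k+O(\eps^2)$ for $k=2,3$. Up to $O(\eps^5+\eps d^2)$, the contributions are
\begin{align*}
 \text{lag }0:&\quad \ip{\Pp X}{X-E_0}-2\ip{\Delta_1}{W''},\\
 \text{lags }\pm1:&\quad 2\ip{\Delta_1}{W},\\
 \text{lags }\pm2:&\quad 2\ip{bTb}{bTb-E_2}+2\ip{bTHTb}{G_2}-2\ip{\Delta_1}{W'},\\
 \text{lags }\pm3:&\quad -2\ip{bTbTb}{G_3}.
\end{align*}
The remaining lags contribute only to the error. The terms in $\Delta_1$ cancel. If $m$ denotes the sum of the other terms, which does not depend on $(\Phi,Q)$, then
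\begin{equation}\label{eq:m}
 \ip\Delta{Z-E}=m+O(\eps^5+\eps d^2).
\end{equation}
Lemma~\ref{lem:expand}(ii), with $L$ large enough to absorb the term $O(\eps d^2)$, now gives
\[
 F(f_u)-F(f_*)\ge m-\tfrac12\|Z\|_2^2-C\eps^5
\]
for every $u\in\Theta_K$ with the given $R$.

This bound is attained up to $O(\eps^5)$. Take
\[
 V_1=V_*+Z_0,\qquad \Phi=(b+Z_1)V_1^{-1},\qquad Q=\PP(V_1-\Phi V_1\Phi^\top).
\]
Then $\|\Phi\|\le C\eps$ and $Q=I-R+O(\eps)$, so $u\in\Theta_K$. Also $\Pp(V_1-\Phi V_1\Phi^\top)=\Pp(X-\Phi V_1\Phi^\top)=O(\eps^3)$. Hence the stationary covariance is $V=V_1+O(\eps^3)$, and $|\Delta-Z|_1\le C\eps^3$. Now use the identity
\[
 \tfrac12d^2-\ip\Delta E=\tfrac12\|\Delta-Z\|_2^2+\ip\Delta{Z-E}-\tfrac12\|Z\|_2^2
\]
in Lemma~\ref{lem:expand}(iii), together with \eqref{eq:m}. We conclude that
\begin{equation}\label{eq:min}
 \min_{\Phi,Q}F(f_u)=F(f_*)+m-\tfrac12\|Z\|_2^2+O(\eps^5).
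\end{equation}

\emph{Step 3: evaluation.} The terms $\ip{bTHTb}{G_2}$ and $\ip{bTbTb}{G_3}$ are $\simeq0$, because $G_2$ and $G_3$ are unpaired in them. For the same reason $\ip{W'}{W''}\simeq0$. Therefore
\[
 m-\tfrac12\|Z\|_2^2\simeq-\tfrac12\|\PP E_0\|_2^2-\|E_1\|_2^2+M'+M'',
\]
where the first two terms do not depend on $R$, and
\begin{align*}
 M'&=\|bTb\|_2^2-2\ip{bTb}{E_2}-\|W'\|_2^2-2\ip{E_1}{W'},\\
 M''&=\tfrac12\|\Pp X\|_2^2-\ip{\Pp X}{E_0}-\|W''\|_2^2-2\ip{E_1}{W''}.
\end{align*}
Abbreviate
\[
 \alpha_1=\tau(BTB^\top),\qquad\alpha_2=\tau(B)\tau(BT),\qquad\alpha_3=\|BT\|_2^2+\|TB\|_2^2+2\tau(BT)^2 .
\]
Substitute $b=B+G_1$ and \eqref{eq:E}, and apply Lemma~\ref{lem:traces}. This gives
\begin{align*}
 \|bTb\|_2^2&\simeq\|BTB\|_2^2+\gamma\alpha_3+\gamma^2\|T\|_2^2,\\
 \ip{bTb}{E_2}&\simeq\gamma^2\tau(T)+\ip{BTB}{BT_0B}+\gamma(\alpha_1+\alpha_2),\\
 \|W'\|_2^2&\simeq\gamma\alpha_3+2\gamma^2\|T\|_2^2,\\
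 \ip{E_1}{W'}&\simeq-2\gamma^2\tau(T)-\gamma(\alpha_1+\alpha_2).
\end{align*}
In the second line, the three terms come from $G_2$, $BT_0B$ and $BG_1$ in $E_2$, in that order. In the last line, $-G_2G_{-1}$ contributes $-\gamma^2\tau(T)$, and $-b^\top G_2$ contributes the rest. All the $\alpha_i$ cancel in $M'$:
\begin{equation}\label{eq:M1}
 M'\simeq\|BTB\|_2^2-2\ip{BTB}{BT_0B}-\gamma^2\bigl(\|T\|_2^2-2\tau(T)\bigr).
\end{equation}

In the free case $M''=0$. In the restricted cases $U_0=G_0$, and the terms of $E_1$ containing $G_0$ are $-G_1G_0-G_0b$. With $\overline X=BTB^\top+\gamma\tau(T)I$, Lemma~\ref{lem:traces} gives
\begin{align*}
 \|X\|_2^2&\simeq\|\overline X\|_2^2+2\gamma\|BT\|_2^2+\gamma^2\|T\|_2^2,\\
 \ip X{E_0}&\simeq\gamma^2\tau(T)+\ip{\overline X}{BT_0B^\top}+2\gamma\alpha_1,\\
 \|W''\|_2^2&\simeq\gamma\|BT\|_2^2+\gamma^2\|T\|_2^2,\\
 \ip{E_1}{W''}&\simeq-\gamma\alpha_1-\gamma^2\tau(T).
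\end{align*}
It remains to account for the projection. The degree-two case of the lemma and the bound on the diagonal of $G_0$ show that
\[
 \ip DX\simeq\ip D{\overline X},\qquad \ip D{E_0}\simeq\ip D{BT_0B^\top}
\]
simultaneously for all diagonal $D$ with $\|D\|\le C\eps^2$. Take $D$ equal to $\PP X$, $\PP\overline X$ and $\PP(BT_0B^\top)$ in turn. This gives $\|\PP X\|_2^2\simeq\|\PP\overline X\|_2^2$ and $\ip{\PP X}{E_0}\simeq\ip{\PP\overline X}{BT_0B^\top}$. Since $\Pp\overline X=\Pp(BTB^\top)$,
\begin{equation}\label{eq:M2}
 M''\simeq\tfrac12\|\Pp(BTB^\top)\|_2^2-\ip{\Pp(BTB^\top)}{BT_0B^\top}-\tfrac12\gamma^2\bigl(\|T\|_2^2-2\tau(T)\bigr).
\end{equation}
Now $T-T_0=\Lambda-\Lambda_0$ and $\|T\|_2^2-2\tau(T)=\|\Lambda\|_2^2-1$. Thus \eqref{eq:min}--\eqref{eq:M2} and Lemma~\ref{lem:whittle} give $2\Jp(R)/(NS)\simeq\II(\Lambda-\Lambda_0)-\chi\gamma^2\|\Lambda\|_2^2$ plus a term independent of $R$. Subtracting the value at $R=0$ proves \eqref{eq:main}.

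\emph{Step 4: the minimisers.} The evaluations of Step 3 include
\begin{equation}\label{eq:cubic}
 \ip{bTb}{G_2}=O(\eps^4),\qquad\ip{\Pp X}{U_0}=O(\eps^4).
\end{equation}
The other terms of $m$ have degree four, so $m=O(\eps^4)$. By \eqref{eq:min} and Lemma~\ref{lem:whittle}, every minimiser of $J$ at given $R\in\mathcal R_\delta$ satisfies
\begin{equation}\label{eq:level}
 F(f_u)\le F(f_*)+C\eps^4 .
\end{equation}
Lemma~\ref{lem:expand}(i) and \eqref{eq:m} give $cd^2\le C(\eps^4+\eps^2d+\eps d^2)$, so $d\le C\eps^2$. Step 1 then gives $\|\Phi-bT\|_2\le C\eps^2$. Finally, $\ip{G_1T}{\Phi_0}=\ip{G_1T}{BT_0}=O(\eps^3)$, and $Q+R-I=H+\Delta_0-\Phi f_1^\top$. This proves \eqref{eq:nuis}.
\end{proof}

\section{The phase transition}\label{sec:phase}

We now let $N\to\infty$ with $K$ fixed and
\begin{equation}\label{eq:regime}
 S/N\to0,\qquad S^2/(N\log N)\to\infty .
\end{equation}
The second condition says that there are many more interaction coefficients than sampling times, and it is equivalent to $\nu=o(\gamma)$. Limits of estimators are in probability.

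\subsection{The threshold}
Except in Corollary~\ref{cor:species}, we take common noise levels:
\begin{equation}\label{eq:common}
 Q_0=\sigma^2I,\quad R_0=\eta^2I,\quad \sigma^2+\eta^2=1,\quad \sigma>0\text{ fixed},\quad \mathcal R=\{rI:r\in\mathbb R\}.
\end{equation}
Any of the three choices of $\mathcal V$ is allowed. Put $\lambda_0=\eta^2/\sigma^2$ and $\lambda=r/(1-r)$. The estimator \emph{capped at} $\bar\lambda>0$ minimises $J$ on $\Theta_K$ subject to $r\le\bar\lambda/(1+\bar\lambda)$. By \eqref{eq:nuis}, its $\widehat\lambda$ agrees asymptotically with the ratio $\widehat r/\tau(\widehat Q)$ of the fitted variances.

\begin{theorem}[Collapse and inflation]\label{thm:phase}
Assume \eqref{eq:regime} and \eqref{eq:common}. Suppose that $\|\Phi_0\|=O(\sqrt{S/N})$ and
\[
 \frac{N^2}{\chi S^2}\,\II(I)\longrightarrow\iota .
\]
\begin{enumerate}[label=(\roman*)]
\item If $\iota<1$, the MLE satisfies $\widehat r\to1$ and $\tau(\widehat Q)\to0$, whatever the value of $\eta$. For every cap, the capped estimator satisfies $\widehat\lambda\to\bar\lambda$. The likelihood-ratio statistic $2(\Jp(0)-\min J)$, divided by $S^3/N$, tends to infinity, even if $\eta=0$.
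\item If $\iota>1$, put $\lambda_*=\lambda_0\,\iota/(\iota-1)$. For every cap $\bar\lambda>\lambda_*$, the capped estimator satisfies
\[
 \widehat\lambda\to\lambda_*,\qquad \frac{\ip{\widehat\Phi}{\Phi_0}}{\|\Phi_0\|_2^2}\to\frac{1+\lambda_*}{1+\lambda_0}.
\]
\end{enumerate}
\end{theorem}

The last ratio is the slope of the estimated coefficients against the true ones. Regression shrinks this slope, and the latent likelihood overcorrects it. Part (i) also shows that the test of $\eta=0$ with any fixed critical value has size tending to one.

\begin{proof}
Apply Theorem~\ref{thm:profile} with $\eps$ a large multiple of $\sqrt\gamma$, so that $\mathfrak e=o(\gamma^2)$. Uniformly on bounded intervals of $\lambda\ge0$,
\begin{equation}\label{eq:limit}
 \frac{2N}{\chi S^3}\bigl(\Jp(rI)-\Jp(0)\bigr)\longrightarrow q(\lambda)=(\iota-1)\lambda^2-2\iota\lambda_0\lambda .
\end{equation}
If $\iota>1$, the unique minimiser of $q$ is $\lambda_*$, so $\widehat\lambda\to\lambda_*$. Since $\II(I)\le\frac32\|B\|^2\|B\|_2^2$, we have $\|\Phi_0\|_2^2\ge c\eps^2$. The limit of the slope now follows from \eqref{eq:nuis} and $B=\Phi_0/(1+\lambda_0)$.

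If $\iota<1$, then $q$ decreases strictly to $-\infty$. This gives the statements about the capped estimator and the likelihood ratio. It also shows that, for any $\bar\lambda$, all values $\lambda\le\bar\lambda$ are beaten by $2\bar\lambda$ with probability tending to one. So the MLE has $\widehat r\ge1-o(1)$. The MLE does at least as well as the minimiser at $R=0$, and therefore satisfies \eqref{eq:level}. Lemma~\ref{lem:expand}(i) and \eqref{eq:l1} give $cd^2\le C\eps^4+C\eps d$, so $d\le C\eps$. Hence $\tau(\widehat V)+\widehat r=1+O(\eps)$. As $0\preceq\widehat Q\preceq\widehat V$, we obtain $\widehat r\to1$ and $\tau(\widehat Q)\to0$.
\end{proof}

The expansion also covers a fit in which every species has its own environmental and measurement noise.

\begin{corollary}[One threshold for each species]\label{cor:species}
Assume \eqref{eq:regime}. Let $\mathcal V=\mathcal R$ be the diagonal matrices, let $R_0\preceq(1-\delta)I$, and let $\Phi_0$ be diagonal with $\|\Phi_0\|=O(\sqrt{S/N})$. Put $x_i=NB_{ii}^2/S$, and suppose that $|x_i^2-\frac32|\ge\delta$ for all $i$. Minimise $J$ on $\Theta_K$ subject to $R\preceq\bar\lambda(1+\bar\lambda)^{-1}I$. Then $S^{-1}\sum_i(\widehat\Lambda_{ii}-\lambda_i^*)^2\to0$, where
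\[
 \lambda_i^*=\bar\lambda\quad\text{if }x_i^2<\tfrac32,\qquad
 \lambda_i^*=\min\Bigl\{\bar\lambda,\frac{(\Lambda_0)_{ii}}{1-3/(2x_i^2)}\Bigr\}\quad\text{if }x_i^2>\tfrac32 .
\]
\end{corollary}

\begin{proof}
After division by $\gamma^2$, the right side of \eqref{eq:main} is $S^{-1}\sum_iq_i(\Lambda_{ii})+o(1)$, uniformly, with $q_i(\lambda)=(x_i^2-\frac32)\lambda^2-2x_i^2(\Lambda_0)_{ii}\lambda$. In both cases $q_i(\lambda)-q_i(\lambda_i^*)\ge\delta(\lambda-\lambda_i^*)^2$ on $[0,\bar\lambda]$.
\end{proof}

\subsection{When maximum likelihood is consistent}
Above the threshold, a cap excludes competing maxima with very little environmental noise. We now remove the cap for identical independent species, $\Phi_0=\phi I$. The fitted $\Phi$ is still a full matrix. The lag-one autocorrelation of the measurements is
\[
 \rho=\frac{\phi\sigma^2}{1-\eta^2\phi^2}.
\]
If $N\rho^2/S\to x<\infty$, then $\phi=O(\sqrt\gamma)$ and $\iota=x^2/\chi$. The threshold of Theorem~\ref{thm:phase} is thus at $x=\sqrt\chi$.

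\begin{lemma}[No distant maximum]\label{lem:far}
Assume \eqref{eq:common}, $\Phi_0=\phi I$ with $\phi>0$, and $\nu\le\gamma$. There are $\delta_1,\omega_1>0$, depending only on $K$ and $\sigma$, with the following property. If $\omega:=\phi+\sqrt\gamma/\phi\le\omega_1$, then with probability at least $1-C/N$ the MLE has $\widehat r<1-\delta_1$.
\end{lemma}

\begin{proof}
Take $\eps=\phi$, so that $B=\beta I$ with $\beta=\sigma^2\eps$. Use Sections~\ref{sec:white} and~\ref{sec:profile} with $\delta=\sigma^2/2$. No constant below depends on $\delta_1$. Let $u$ be an MLE, and suppose that $\theta:=1-r\le\delta_1$. Then $u$ satisfies \eqref{eq:level}. By Lemma~\ref{lem:expand}(i), \eqref{eq:l1} and $|E-U|_\infty\le C\eps^2$,
\begin{equation}\label{eq:far}
 d^2\le C\eps^4+C|\ip\Delta U| .
\end{equation}
Since $|G|_\infty\le C\omega\eps$ and $\eps\le\omega$, this gives $d\le C\omega\eps$.

By \eqref{eq:rel}, with $V=\theta I+H+\Delta_0$,
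\begin{equation}\label{eq:two}
 \beta\Phi=\Delta_2-\Phi G_1-\Phi\Delta_1,\qquad \theta\Phi=b+\Delta_1-\Phi H-\Phi\Delta_0 .
\end{equation}
For small $\omega$, the first identity gives $\|\Phi\|_2\le Cd/\eps$, and the second gives $|\theta|\,\|\Phi\|_2\ge c\eps$. Hence $d>0$ and $|\theta|\ge c\eps^2/d\ge c\eps/\omega$. On the other hand, $\tau(V)\ge0$ forces $\theta\ge-C\omega\eps$. So $\theta>0$, and
\begin{equation}\label{eq:theta}
 \eps^2\le C\theta d\le C\delta_1d .
\end{equation}

We have $\|\Phi H\|_2\le C\omega\eps\|\Phi\|_2\le Cd$. The second identity of \eqref{eq:two} then shows that $\|\Phi-b/\theta\|_2\le Cd/\theta$, which is at most $Cd^2/\eps^2$ by \eqref{eq:theta}. Moreover $\|\Phi\Delta_k\|_1\le\|\Phi\|_2\|\Delta_k\|_2\le Cd^2/\eps$ for every $k$, and likewise for $\Phi\Delta_1^\top$. Therefore
\[
 \Delta_2=b^2/\theta+O_1(d^2/\eps),\qquad \sum_{k\ge3}\|\Delta_k\|_1\le Cd^2/\eps,
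\]
and, in the restricted cases, $\Pp\Delta_0=\Pp(bb^\top)/\theta+O_1(d^2/\eps)$. Pair these with $U$. We use $U_{\pm1}=0$, $|U|_\infty\le C\omega\eps$, $\|\PP U_0\|\le C\eps^2$, and \eqref{eq:cubic} with $T=I$. The result is
\[
 |\ip\Delta U|\le C(\eps^4/\theta+\omega d^2+\eps^2d)\le C(\delta_1+\omega)d^2,
\]
where the last step uses \eqref{eq:theta}. Now \eqref{eq:far} and \eqref{eq:theta} give $d^2\le C(\delta_1+\omega)d^2$. This is impossible if $\delta_1$ and $\omega_1$ are small.
\end{proof}

\begin{theorem}[Necessary and sufficient length of the record]\label{thm:iff}
Assume \eqref{eq:regime} and \eqref{eq:common}, with $\eta>0$. Let $\Phi_0=\phi I$, where $\phi\in[0,1-1/K]$ may depend on $N$. Then the MLE satisfies
\[
 \widehat r\to\eta^2\qquad\text{if and only if}\qquad N\rho^2/S\to\infty .
\]
If $N\rho^2/S\to x<\sqrt\chi$, then $\widehat r\to1$ and $\tau(\widehat Q)\to0$. There is $x_1=x_1(K,\sigma)$ such that, if $N\rho^2/S\to x\in[x_1,\infty)$, then
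\[
 \frac{\widehat r}{1-\widehat r}\to\frac{\lambda_0}{1-\chi/x^2}.
\]
\end{theorem}

\begin{proof}
Suppose first that $N\rho^2/S\to x<\infty$. The case $x<\sqrt\chi$ is Theorem~\ref{thm:phase}(i). If $x$ is large, then $\omega\to\sigma^2/\sqrt x<\omega_1$. By Lemma~\ref{lem:far}, the MLE then coincides with an estimator having a sufficiently large fixed cap, with probability tending to one. Theorem~\ref{thm:phase}(ii) gives its limit. For every finite $x$, the function $q$ in \eqref{eq:limit} has $q'(\lambda_0)=-2\lambda_0<0$. So a neighbourhood of $\lambda_0$ is beaten by a larger value of $\lambda$, and the MLE is inconsistent. Passing to subsequences, we see that $N\rho^2/S\to\infty$ is necessary.

Conversely, let $N\rho^2/S\to\infty$. Passing to subsequences, we may assume that $\phi$ converges. If $\phi\to0$, then $\omega\to0$, and Lemma~\ref{lem:far} again supplies a cap, which we may take larger than $\lambda_0$. Apply Theorem~\ref{thm:profile} with $\eps=\phi$, and divide by $\II(I)=\sigma^8\phi^4$. Since $\nu\le\gamma=o(\phi^2)$, the limit is $(\lambda-\lambda_0)^2-\lambda_0^2$, and consistency follows.

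If $\phi$ has a positive limit, use Lemma~\ref{lem:whittle} with the scalar factor $\Psi=\Gamma^{1/2}$. Uniformly on $\Theta_K$,
\[
 \frac{2J(u)}{NS}=\int\tau(\log f_u+f_u^{-1}\Gamma)+O(\sqrt\gamma).
\]
The true parameter belongs to $\Theta_K$. As in the proof of Lemma~\ref{lem:expand}, the integral exceeds its value at the truth by at least $c\|f_u-\Gamma\|_2^2$. So $\|f_{\widehat u}-\Gamma\|_2\to0$. Put $s_0=\sigma^2/(1-\phi^2)$. In the norm $\|\cdot\|_2$, the fitted autocovariances satisfy $f_1=\phi s_0I+o(1)$ and $f_2=\widehat\Phi f_1=\phi^2s_0I+o(1)$. Hence $\widehat\Phi=\phi I+o(1)$. Then $f_1=\widehat\Phi\widehat V$ gives $\widehat V=s_0I+o(1)$, and $f_0=\widehat V+\widehat rI$ gives $\widehat r\to\eta^2$.
\end{proof}

\subsection{Correcting the likelihood}
The coefficient of the concave term in \eqref{eq:main} is known, so the term can be subtracted. Let $\widehat s^{\,2}=(NS)^{-1}\sum_t|Y_t-\overline Y|^2$ be the pooled sample variance.

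\begin{corollary}[Consistency below the threshold]\label{cor:fix}
In the setting of Theorem~\ref{thm:phase}, let $\iota>0$ and $\bar\lambda>\lambda_0$. Minimise
\[
 J(u)+\frac{\chi S^3}{2N}\Bigl(\frac r{\widehat s^{\,2}-r}\Bigr)^2
 \qquad\text{over } u\in\Theta_K\text{ with }r\le\frac{\bar\lambda}{1+\bar\lambda}\,\widehat s^{\,2}.
\]
The minimiser satisfies $\widehat r\to\eta^2$, $\|\widehat Q-\sigma^2I\|_2\to0$ and $\ip{\widehat\Phi}{\Phi_0}/\|\Phi_0\|_2^2\to1$.
\end{corollary}

\begin{proof}
The spectral density $\Gamma$ is $I+O(\eps)$. Thus $\widehat s^{\,2}$ has mean $1+O(\eps)$ and variance $O(1/(NS))$, and it tends to $1$. The penalty therefore adds $\lambda^2+o(1)$ to the left side of \eqref{eq:limit}, uniformly on the admissible range. The limit becomes $\iota(\lambda-\lambda_0)^2-\iota\lambda_0^2$, so $\widehat\lambda\to\lambda_0$. The other two statements follow from \eqref{eq:nuis}, as in the proof of Theorem~\ref{thm:phase}.
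\end{proof}

The penalty depends on one scalar parameter, so it adds nothing appreciable to the cost of a gradient computation.

\section{Discussion}\label{sec:disc}

Counting measurements per parameter gives the wrong criterion for a latent-state fit. Under \eqref{eq:regime} that count tends to infinity, yet the estimate can be as wrong as possible. For identical independent species the relevant comparison is between $S$ and $N\rho^2$. With $\rho=0.2$, for instance, the threshold formula asks for about thirty samples per species in the restricted cases merely to avoid collapse. Corollary~\ref{cor:fix} shows that the noise levels are still recoverable below the threshold.

The simulations of \cite{CMS} lie outside our hypotheses, but the orders of magnitude can be compared. Ignoring interactions, their relaxation rate of about $0.5$ per day, environmental noise $0.3$ and measurement noise $0.25$ give $\rho\approx0.36$. With $N\approx255$, the formula $S=N\rho^2/\sqrt{3/2}$ puts the threshold near $27$ species. The predicted inflation of the noise ratio is about $1.2$ for ten species and $2.3$ for twenty. The reported effects have the same direction and are somewhat stronger. Our results show that neither a moment closure nor a ridge penalty is needed to produce effects of this kind. They do not bear on the single-taxon fits in that paper.

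The limits of the analysis are as follows. The data are linear, Gaussian and regularly sampled, and nothing is proved here about the nonlinear LV filter. The exact threshold is obtained for transition matrices of small norm. For strongly autocorrelated communities with $S$ proportional to $N$, the question is open. For the uncapped estimator with $\sqrt\chi\le x<x_1$, Theorem~\ref{thm:iff} proves inconsistency but does not determine the limit. A collapsed maximum may overtake the regular one in part of that range.

\section{Conclusions}\label{sec:concl}

In a large, weakly autocorrelated linear community, maximising the likelihood over an unstructured interaction matrix rewards measurement noise by an explicit amount. The competition between this reward and the information in the data produces a phase transition. On one side the estimated environmental noise vanishes. On the other, the noise ratio estimated over a wide bounded range is inflated by a known factor. Subtracting the reward restores consistency over bounded ranges on both sides.

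\appendix
\section{Proofs of the probabilistic lemmas}\label{app}

Let $\mathsf v$ be the $S\times N$ matrix with columns $v_1,\dots,v_N$. Then $G_k=N^{-1}\mathsf v\,\Omega^k\mathsf v^\top-\delta_{k0}I$, where $\Omega$ is a cyclic shift. We use two standard inequalities for a standard Gaussian vector $g$ \cite{Vershynin}. An $L$-Lipschitz function of $g$ deviates from its mean by more than $s$ with probability at most $2e^{-cs^2/L^2}$. A quadratic form $g^\top Ag$ does so with probability at most $2\exp(-c\min\{s^2/\|A\|_{\mathrm F}^2,s/\|A\|\})$ (Hanson--Wright). Since $S\ge\sqrt{N\log N}$, terms of order $Ne^{-cS}$ are $O(1/N)$.

\subsection*{Proof of Lemma~\ref{lem:whittle}}
For unit vectors $w,w'$, the variable $w^\top G_kw'$ is a centred quadratic form. It exceeds $s$ in modulus with probability at most $2e^{-cN\min(s^2,s)}$. A union bound over $k$ and over two $\frac14$-nets of the sphere, each with at most $9^S$ points, gives $|G|_\infty\le C\sqrt\gamma$ outside probability $Ce^{-cS}$. The same tail bound gives the statement on the diagonal of $G_0$. Outside probability $C/N$ we also have
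\[
 \|\mathsf v\|\le3\sqrt N,\qquad \Bigl|\sum_{t=1}^Nv_t\Bigr|\le2\sqrt{NS},\qquad |v_t|\le2\sqrt S+\operatorname{dist}(t,[1,N])\quad(t\in\mathbb Z).
\]

We may take $\mu_0=0$. Let $\widetilde Y$ be obtained by applying $\Psi$ to the periodic extension of $v_1,\dots,v_N$. The decay of $\Psi_j$ gives $|Y_t|,|\widetilde Y_t|\le C\sqrt S$ and $\sum_{t=1}^N|Y_t-\widetilde Y_t|\le C\sqrt S$.

Fix $u\in\Theta_K$. Let $\mathcal T=(f_{s-t})$ be the covariance matrix of the record, and let $\mathcal C=(\sum_jf_{s-t+jN})$ be its circulant version. Both have spectrum in $[K^{-1},C]$. The operator norms of the blocks of $\mathcal C-\mathcal T$ have sum at most $C\sum_k|k|\,\|f_k\|\le C$. The unnormalised trace norm of $\mathcal C-\mathcal T$ is thus $O(S)$, and
\[
 \log\det\mathcal T=\log\det\mathcal C+O(S)=NS\int\tau(\log f_u)+O(S).
\]
The second equality compares the integral of a Lipschitz function with its Riemann sum.

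The block row sums of $\mathcal C^{-1}$ are bounded by $|f_u^{-1}|_1$. Those of $\mathcal T^{-1}$ are bounded too. Indeed, conjugation by $\operatorname{diag}(e^{\pm\kappa t}I)_t$ changes $\mathcal T$ by $O(\kappa)$ in norm, so $\|(\mathcal T^{-1})_{st}\|\le Ce^{-\kappa|s-t|}$ for a small fixed $\kappa$. From $\mathcal T^{-1}-\mathcal C^{-1}=\mathcal T^{-1}(\mathcal C-\mathcal T)\mathcal C^{-1}$ we now obtain
\[
 Y^\top\mathcal T^{-1}Y=\widetilde Y^\top\mathcal C^{-1}\widetilde Y+O(S)=NS\ip{\Psi^*f_u^{-1}\Psi}{I+G}+O(S).
\]
In the last step, the lags $|k|\ge N$ omitted from $G$ contribute $O(NSe^{-cN})$. The pairing on the right equals $\ip{f_u^{-1}}{\widehat\Gamma}$.

Finally, let $\mathbf 1$ be the column of $N$ identity blocks. Minimising over $\mu$ subtracts $y^\top(\mathbf 1^\top\mathcal T^{-1}\mathbf 1)^{-1}y\le C|y|^2/N$ from the quadratic form, where $y=\mathbf 1^\top\mathcal T^{-1}Y$. The same comparison gives $y=f_u(1)^{-1}\Psi(1)\sum_tv_t+O(\sqrt S)$. So $|y|^2\le CNS$, and this correction is also $O(S)$. \qed

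\subsection*{Proof of Lemma~\ref{lem:traces}}
We first compute expectations, for fixed $R$ and $D$. Expand a normalised trace containing $n\le4$ factors $N^{-1}\mathsf v\,\Omega^k\mathsf v^\top$ by Wick's formula \cite{Redelmeier}. A pairing of the $2n$ copies of $\mathsf v$ closes $p\ge1$ cycles of species indices and $p'$ cycles of time indices. It contributes $S^{p-1}N^{p'-n}$ times a product of bounded normalised traces. By Euler's formula $p+p'\le n+1$, with equality exactly for non-crossing pairings. Every other pairing contributes $O(S^{p-1}N^{-p})=O(1/N)$.

The non-crossing pairings correspond to the non-crossing partitions of the $n$ factors, whose blocks are the $p'$ time cycles. Such a partition contributes $\gamma^{n-p'}$ times the normalised traces of the $X_i$ along the species cycles. Each block also contributes the normalised trace of a power of $\Omega$, which is the indicator that its lags sum to zero. Subtracting $\delta_{k0}I$ from each factor cancels, by inclusion--exclusion, the partitions with a singleton. For $n\le4$ there remain the one-block partitions with $n\ge2$, and the two non-crossing pair partitions with $n=4$. The one-block partition with $n=4$ is $O(\gamma^3)$. The expectations therefore equal the stated right sides up to $O(N^{-1}+\gamma^3)$.

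For the fluctuations, let $\mathcal E$ be the set where $\|\mathsf v\|\le3\sqrt N$ and $|G|_\infty\le C\sqrt\gamma$. Its complement has probability at most $Ce^{-cS}$. For two points $\mathsf v,\mathsf v'$ of $\mathcal E$,
\[
 \|G_k-G_k'\|_2\le6(NS)^{-1/2}\|\mathsf v-\mathsf v'\|_{\mathrm F}.
\]
By telescoping, the trace of a word of degree $m$ is $C\eps^{m-1}(NS)^{-1/2}$-Lipschitz on $\mathcal E$. Extend it to a bounded function on the whole space with the same Lipschitz constant. This changes its mean by $O(e^{-cS})$, because the original polynomial has bounded second moment. The extension deviates from its mean by more than $C'\eps^{m-1}\nu$ with probability at most $2\exp(-cC'^2S\log N)$.

The pairs $(R,D)$ range over a bounded subset of a normed space of dimension at most $2S$. This set has an $N^{-1}$-net with at most $(CN)^{2S}$ points, and both sides of each formula are $C$-Lipschitz in $(R,D)$ on $\mathcal E$. For $C'$ large, a union bound over the net and the finitely many words gives the uniform error $O(\eps^{m-1}\nu+N^{-1}+\gamma^3)$. By \eqref{eq:H}, this is $O(\eps^3)$ for $m=2$ and $O(\mathfrak e)$ for $m\ge3$. \qed

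\begin{thebibliography}{99}
\bibitem{Ives} A.~R. Ives, B. Dennis, K.~L. Cottingham and S.~R. Carpenter. Estimating community stability and ecological interactions from time-series data. \emph{Ecol. Monogr.} 73:301--330, 2003.
\bibitem{ShumwayStoffer} R.~H. Shumway and D.~S. Stoffer. An approach to time series smoothing and forecasting using the EM algorithm. \emph{J. Time Ser. Anal.} 3:253--264, 1982.
\bibitem{Dennis} B. Dennis, J.~M. Ponciano, S.~R. Lele, M.~L. Taper and D.~F. Staples. Estimating density dependence, process noise, and observation error. \emph{Ecol. Monogr.} 76:323--341, 2006.
\bibitem{MARSS} E.~E. Holmes, E.~J. Ward and K. Wills. MARSS: multivariate autoregressive state-space models for analyzing time-series data. \emph{The R Journal} 4:11--19, 2012.
\bibitem{CMS} J.~A. Capit\'an, A. Meg\'ias and C. Sard\'on. Cotangent-lift inference of stochastic microbial dynamics. arXiv:2611.14423, 2026.
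\bibitem{HannanDeistler} E.~J. Hannan and M. Deistler. \emph{The Statistical Theory of Linear Systems}. Wiley, 1988.
\bibitem{ShephardHarvey} N.~G. Shephard and A.~C. Harvey. On the probability of estimating a deterministic component in the local level model. \emph{J. Time Ser. Anal.} 11:339--347, 1990.
\bibitem{AugerMethe} M. Auger-M\'eth\'e et al. State-space models' dirty little secrets: even simple linear Gaussian models can have estimation problems. \emph{Sci. Rep.} 6:26677, 2016.
\bibitem{Practical} From theoretical to practical identifiability in autoregressive state-space models. Preprint, arXiv:2612.13432, 2026.
\bibitem{Lyu} X. Lyu, J. Kang and L. Li. Statistical inference for high-dimensional vector autoregression with measurement error. arXiv:2009.08011, 2020.
\bibitem{Dalle} G. Dalle and Y. de Castro. Minimax estimation of partially-observed vector autoregressions. arXiv:2106.09327, 2021.
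\bibitem{NeymanScott} J. Neyman and E.~L. Scott. Consistent estimates based on partially consistent observations. \emph{Econometrica} 16:1--32, 1948.
\bibitem{CandesSur} E.~J. Cand\`es and P. Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. \emph{Ann. Statist.} 48:27--42, 2020.
\bibitem{SurCandes} P. Sur and E.~J. Cand\`es. A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{Proc. Natl. Acad. Sci. USA} 116:14516--14525, 2019.
\bibitem{Whittle} P. Whittle. The analysis of multiple stationary time series. \emph{J. Roy. Statist. Soc. B} 15:125--139, 1953.
\bibitem{NicaSpeicher} A. Nica and R. Speicher. \emph{Lectures on the Combinatorics of Free Probability}. Cambridge University Press, 2006.
\bibitem{Redelmeier} C.~E.~I. Redelmeier. Genus expansion for real Wishart matrices. \emph{J. Theoret. Probab.} 24:1044--1062, 2011.
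\bibitem{McCullaghTibshirani} P. McCullagh and R. Tibshirani. A simple method for the adjustment of profile likelihoods. \emph{J. Roy. Statist. Soc. B} 52:325--344, 1990.
\bibitem{McCullaghCox} P. McCullagh and D.~R. Cox. Invariants and likelihood ratio statistics. \emph{Ann. Statist.} 14:1419--1430, 1986.
\bibitem{Vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
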